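\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathsf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}

\begin{document}
\title{Two-sided error bounds for Gaussian and bootstrap approximation of the P--P process in $L^1[0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beare and Kaji proved that the P--P process has a limit in distribution in $L^1[0,1]$ exactly when the P--P curve is absolutely continuous. We strengthen this criterion to two-sided bounds that hold, with universal constants, for every sample size and every bivariate distribution. Up to a remainder $n^{-1/4}$, which is sharp, the distance to the limit is comparable to one modulus of smoothness of the curve, and the bootstrap error is comparable to another. It follows that the bootstrap is valid if and only if the curve is smooth in Zygmund's sense in $L^1$. Some purely singular curves have this property, so the bootstrap can be valid when no limit exists.
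\end{abstract}

\section{Main result and discussion}

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a pair of real random variables with an arbitrary joint distribution. Write $F$ for the distribution function of $X_1$ and $Q$ for the left-continuous quantile function of $Y_1$. Write $F_n$ and $Q_n$ for their empirical counterparts based on $n$ pairs. On $(0,1)$, the P--P curve is $R=F\circ Q$ and the P--P plot is $R_n=F_n\circ Q_n$. We extend $R$ to $\mathbb R$ so that it is continuous at $0$ and $1$ and constant on each side of $(0,1)$. Let $R_n^*$ be the plot of $n$ pairs drawn with replacement from the sample. The P--P process and its bootstrap version are
\[
Z_n=\sqrt n(R_n-R),\qquad Z_n^*=\sqrt n(R_n^*-R_n).
\]

Fix a copula $C$ for $(X_1,Y_1)$, and jointly Gaussian Brownian bridges $\cB_1,\cB_2$ with $\E\cB_1(u)\cB_2(v)=C(u,v)-uv$. Let $r$ be the a.e.\ derivative of the monotone function $R$, and put
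\[
\cR=\cB_1\circ R-r\cB_2 .
\]
Beare and Kaji (2026a) show that $Z_n$ converges in distribution in $L^1[0,1]$ if and only if $R$ is absolutely continuous. In that case the limit is $\cR$ and the bootstrap is valid. We determine the size of the errors in these approximations, without any assumption on $R$.

For integrable random elements of a separable Banach space, the Kantorovich distance is
\[
\dd(\mathcal X,\mathcal Y)=\sup\{|\E f(\mathcal X)-\E f(\mathcal Y)|:f\text{ is 1-Lipschitz}\}.
\]
It is also the infimum of $\E\|\mathcal X-\mathcal Y\|$ over couplings. We write $\dd_*$ when the law of the first argument is taken conditionally on the sample. Thus $\dd_*(Z_n^*,Z_n)$ is the error of the bootstrap.

Smoothness is measured on the arcsine scale, on which a uniform sample quantile has constant asymptotic variance. Let $\mu$ be the Lebesgue--Stieltjes measure of $R$; it is carried by $(0,1)$. Let $\nu$ be the image of $\sqrt{u(1-u)}\,\mu(du)$ under $u\mapsto2\arcsin\sqrt u$, regarded as a measure on $\mathbb R$. Let $\kappa$ be the mass of the singular part of $\nu$, so that $\kappa=0$ exactly when $R$ is absolutely continuous. With $S(\theta)=\nu((-\infty,\theta))$ and $\Delta_t^2S=S(\cdot+t)-2S+S(\cdot-t)$, define
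\[
\omega(h)=\sup_{|t|\le h}\|\nu(\cdot+t)-\nu\|_{\mathrm{TV}},\qquad
\Omega(h)=\frac1h\sup_{|t|\le h}\|\Delta_t^2S\|_1 .
\]
Here $\|\cdot\|_{\mathrm{TV}}$ is the mass of the variation measure. One has $\Omega\le\omega\le1$. We write $a\approx b$ if $a\le K(b+n^{-1/4})$ and $b\le K(a+n^{-1/4})$ for a universal constant $K$.

\begin{theorem}\label{thm:main}
For every bivariate distribution and every $n\ge1$,
\begin{align}
\sup_{m\ge n}\dd(Z_m,Z_n)&\approx\dd(Z_n,\cR)+\kappa\approx\omega(n^{-1/2}),\label{eq:mainA}\\
\E\,\dd_*(Z_n^*,Z_n)&\approx\inf_{\mathcal G}\dd(Z_n,\mathcal G)\approx\|\E Z_n\|_1\approx\Omega(n^{-1/2}),\label{eq:mainB}
\end{align}
where $\mathcal G$ ranges over the centered Gaussian elements of $L^1[0,1]$.
\end{theorem}

The theorem of Beare and Kaji is the limiting case of \eqref{eq:mainA}. If $R$ is absolutely continuous, then $\omega(h)\to0$ as $h\downarrow0$ by continuity of translation in $L^1$, so $\dd(Z_n,\cR)\to0$. Conversely, the norms $\|Z_n\|_1$ have bounded second moments. Convergence in distribution therefore makes $(Z_n)$ Cauchy for $\dd$, and \eqref{eq:mainA} forces $\kappa=0$.

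Theorem \ref{thm:main} also characterizes rates. For $0<a\le1/2$, we have $\dd(Z_n,\cR)=O(n^{-a/2})$ if and only if $\omega(h)=O(h^a)$. The expected bootstrap error is $O(n^{-a/2})$ if and only if $\Omega(h)=O(h^a)$. Suppose for instance that $R$ is concave or convex, as it is for two normal distributions with a common variance. Integration by parts shows that $u(1-u)r(u)$ has total variation at most $2$, so $\omega(h)\le2h$. Both errors are then bounded by a universal multiple of $n^{-1/4}$, however steep the curve is at its endpoints.

Since \eqref{eq:mainA} and \eqref{eq:mainB} involve different moduli, convergence and bootstrap validity need not go together. Let $\dd_{\mathrm{BL}}$ be defined like $\dd$, with the additional restriction $|f|\le1$.

\begin{corollary}\label{cor:boot}
The following are equivalent.
\begin{enumerate}
\item[(i)] The $\dd_{\mathrm{BL}}$-distance between the conditional law of $Z_n^*$ and the law of $Z_n$ tends to zero in probability.
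\item[(ii)] There are centered Gaussian elements $\mathcal G_n$ of $L^1[0,1]$ with $\dd_{\mathrm{BL}}(Z_n,\mathcal G_n)\to0$.
\item[(iii)] $\|\E R_n-R\|_1=o(n^{-1/2})$.
\item[(iv)] $\int_t^{1-t}|R(u+t)-2R(u)+R(u-t)|\,du=o(t)$ as $t\downarrow0$.
\end{enumerate}
\end{corollary}

Condition (iv) is the $L^1$ form of smoothness in the sense of Zygmund (1945). It fails when $R$ has a jump, but it is strictly weaker than absolute continuity. There is a continuous distribution function on $[0,1]$ whose derivative vanishes a.e.\ and whose second differences are uniformly $o(t)$ (Piranian, 1966; see also Shapiro, 1968, and Kahane, 1969). Take it as $F$, and let $Y_1$ be uniform. Then $R=F$ is purely singular and $Z_n$ has no limit in distribution, yet the bootstrap approximates the law of $Z_n$ with vanishing error.

Earlier Gaussian approximations of the P--P process in the uniform norm include those of Aly, Cs\"org\H o and Horv\'ath (1987) and Hsieh and Turnbull (1996) for independent samples, and of Wang and Tang (2021) for pairs. They assume differentiability. The $L^1$ results of Beare and Kaji (2026a,b) give no rates and establish bootstrap validity under absolute continuity. The equivalence of (i) and (ii) is an analogue, for a nonlinear process, of Mammen's (1992) theorem on linear statistics. As in that theorem, and in contrast with Gin\'e and Zinn (1990), the Gaussian law may change with $n$.

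Several tools are borrowed. The map $\Phi$ of Section \ref{sec:suff} and its Lipschitz property come from Beare and Kaji (2026b, Lemmas 2.2 and 2.3). Lemma \ref{lem:clt} adapts the replacement scheme and likelihood ratio computation of Zhai (2018), whose theorem would give its first bound up to a logarithmic factor. Our moduli are variants of those of Ditzian and Totik (1987). The lower bound on the bias is a strong converse inequality in the sense of Ditzian and Ivanov (1993). The lower bound for the bootstrap uses a stopping rule of Calder\'on--Zygmund type.

The upper bounds are proved in Section \ref{sec:suff}, and the lower bounds in Section \ref{sec:nec}. Section \ref{sec:extra} shows that for integral functionals such as $\|Z_n\|_1$ the bootstrap error is $O(n^{-1/4})$ under \emph{every} distribution. It also shows that the remainder $n^{-1/4}$ in Theorem \ref{thm:main} cannot be reduced.

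\section{Sufficiency of smoothness}\label{sec:suff}

From now on $h=n^{-1/2}$, and $N$ denotes a standard normal variable. The constants implied by $\lesssim$ and $O(\cdot)$ are universal unless stated otherwise.

\begin{theorem}[Upper bounds]\label{thm:upper}
We have $\dd(Z_n,\cR)+\kappa\lesssim\omega(h)+\sqrt h$. Moreover, there is a nonrandom function $r_n$ such that
\[
\dd(Z_n,\cB_1\circ R-r_n\cB_2)+\E\,\dd_*(Z_n^*,Z_n)\lesssim\Omega(h)+\sqrt h .
\]
\end{theorem}

The proof replaces $Z_n$ and $Z_n^*$ by nonlinear functions of Brownian bridges, at a cost $O(\sqrt h)$ that does not depend on the distribution. The lower bounds will use the same replacement.

We may suppose that $(X_i,Y_i)$ are the marginal quantile transforms of independent pairs $(U_i,V_i)$ with distribution $C$. Let $\tilde F_n$ and $\tilde G_n$ be the empirical distribution functions of the $U_i$ and the $V_i$, and let $\tilde Q_n$ be the quantile function of $\tilde G_n$. Stars denote bootstrap versions. Then $R_n=\tilde F_n\circ R\circ\tilde Q_n$ and $R_n^*=\tilde F_n^*\circ R\circ\tilde Q_n^*$ (Beare and Kaji, 2026a, proof of Theorem 2). Put
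\[
\alpha=\sqrt n(\tilde F_n-\id),\quad\beta=\sqrt n(\tilde G_n-\id),\quad
\alpha^*=\sqrt n(\tilde F_n^*-\tilde F_n),\quad\beta^*=\sqrt n(\tilde G_n^*-\tilde G_n).
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, their uniform norms have sixth moments $O(1)$.

For $b\in L^1(\mu)$ and $u\in[0,1]$ define
\[
\Phi(b)(u)=h^{-1}\int[\one(v+hb(v)<u)-\one(v<u)]\,\mu(dv).
\]
By Fubini's theorem, $\|\Phi(b_1)-\Phi(b_2)\|_1\le\int|b_1-b_2|\,d\mu$. We have $\tilde G_n(v)<u$ if and only if $v<\tilde Q_n(u)$, and almost surely no $V_i$ is an atom of $\mu$. Hence $\Phi(\beta)=\sqrt n(R\circ\tilde Q_n-R)$ a.e., and similarly for the bootstrap. This gives
\begin{equation}\label{eq:rep}
Z_n=\alpha\circ R\circ\tilde Q_n+\Phi(\beta),\qquad
Z_n+Z_n^*=(\alpha+\alpha^*)\circ R\circ\tilde Q_n^*+\Phi(\beta+\beta^*).
\end{equation}
In particular $\E\|Z_n\|_1^2+\E\|Z_n^*\|_1^2\lesssim1$.

\begin{lemma}[Random shifts]\label{lem:shift}
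Let $A$ be $\alpha$, $\alpha^*$ or a Brownian bridge, extended by zero outside $[0,1]$. Let $M\ge0$ be any random variable with $\E M^6\lesssim1$. Then, for every $v$,
\[
\E\sup_{|t|\le hM}|A(v+t)-A(v)|\lesssim\sqrt h,\qquad
\E\int_0^1\sup_{|t|\le hM}|A(R(u+t))-A(R(u))|\,du\lesssim\sqrt h .
\]
\end{lemma}
\begin{proof}
The oscillation of $A$ on an interval of length $\ell$ has second moment $O(\ell)$. For $\alpha$ and the bridge, use stationarity of increments and Doob's inequality for the martingale $A(t)/(1-t)$ on $[0,1/2]$. For $\alpha^*$, note that it is conditionally a uniform empirical process composed with $\tilde F_n$.

Let $H$ be $\id$ or $R$. Splitting according to the events $k-1\le M<k$ and applying the Cauchy--Schwarz inequality gives
\[
\E\sup_{|t|\le hM}|A(H(u+t))-A(H(u))|\lesssim\sum_{k\ge1}k^{-3}[H(u+kh)-H(u-kh)]^{1/2}.
\]
This proves the first bound. For the second, integrate and use $\int[R(u+t)-R(u-t)]\,du\le2t$ with Jensen's inequality.
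\end{proof}

\begin{lemma}[Gaussian coupling]\label{lem:clt}
In the Hilbert space $L^2[0,1]\times L^2(\mu)$, with $\gamma=(\cB_1\circ R,\cB_2)$,
\[
\dd\big((\alpha\circ R,\beta),\gamma\big)+\E\,\dd_*\big((\alpha^*\circ R,\beta^*),\gamma\big)\lesssim\sqrt h .
\]
\end{lemma}
\begin{proof}
We have $(\alpha\circ R,\beta)=h\sum_{j\le n}\xi_j$, where
\[
\xi_j=\big(\one(U_j\le R(\cdot))-R,\ \one(V_j\le\cdot)-\id\big).
\]
The $\xi_j$ are centered, have norm at most $\sqrt2$, and have the same covariance operator as $\gamma$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. Rounding the arguments $R(u)$ and $v$ down to multiples of $1/m$ moves $\xi_j$ into a fixed subspace of dimension at most $2m$, with mean square error at most $2/m$. Therefore
\begin{equation}\label{eq:tail}
\sum_{k>2m}\lambda_k\le2/m\qquad(m\ge1).
\end{equation}

Project onto the first $2\lceil\sqrt n\rceil$ eigenvectors, and then add an independent $N(0,8h^2\mathrm{Id})$ vector. These operations move each of the three random elements in the lemma by $O(\sqrt h)$ in mean. Let $x_j$ be the projection of $h\xi_j$, with covariance $h^2\Sigma$. Let $\bar x$ be the average of $x_1,\ldots,x_n$, and $x^*$ a uniform draw from them. Let $x$ be an independent copy of $x_1$, and let $y\sim N(0,h^2\Sigma)$.

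Replace the summands by copies of $y$, one at a time. At step $i$, the added noise and the summands already replaced sum to $W\sim N(0,A)$, where $A=h^2(8\mathrm{Id}+(i-1)\Sigma)$. Put $\bar f(z)=\E f(W+z)$, and let $\E_*$ denote expectation given the sample. After conditioning on the remaining summands, it suffices to prove
\begin{equation}\label{eq:steps}
\sup_f|\E\bar f(x)-\E\bar f(y)|\lesssim hi^{-3/4},\qquad
\E\sup_f|\E_*\bar f(x^*-\bar x)-\E\bar f(x)|\lesssim h^2i^{-1/4},
\end{equation}
with suprema over 1-Lipschitz $f$. Indeed, each bound sums over $i\le n$ to $O(n^{-1/4})$.

Put $q(z,z')=z^\top A^{-1}z'$ and $a_k=\lambda_k/(8+(i-1)\lambda_k)$. Then $a_k\le\min(\lambda_k/8,1/i)$. Using \eqref{eq:tail} with $m=\lceil\sqrt i\rceil$, we find
\[
\sum a_k\le\tfrac14,\qquad\sum a_k\lesssim i^{-1/2},\qquad\sum a_k^2\lesssim i^{-3/2}.
\]
The likelihood ratios $\ell_z=\exp(q(z,W)-q(z,z)/2)$ satisfy $\E\ell_z\ell_{z'}=e^{q(z,z')}$ and $\nabla\bar f(z)=\E[\ell_z\nabla f(W)]$. In the Hilbert space of square integrable vector functions of $W$, define
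\[
\psi(z)=z\int_0^1(\ell_{tz}-1)\,dt,\qquad\psi_0(z)=\psi(z)-\tfrac12zq(z,W).
\]
In that space $\|\nabla f\|\le1$, and
\begin{gather}
\bar f(z)=\bar f(0)+z\cdot\nabla\bar f(0)+\langle\nabla f,\psi(z)\rangle,\label{eq:feature}\\
\langle\psi_0(z),\psi_0(z')\rangle=z\cdot z'\int_0^1\!\!\int_0^1\big(e^{tt'q(z,z')}-1-tt'q(z,z')\big)\,dt\,dt'.\notag
\end{gather}

The function $\bar f(z)-\langle\nabla f,\psi_0(z)\rangle$ is a quadratic polynomial, and $x$ and $y$ have the same first two moments. The first supremum in \eqref{eq:steps} is thus at most $\|\E\psi_0(x)\|+\|\E\psi_0(y)\|$. For $z=x$ or $y$, with an independent copy $z'$ and $q=q(z,z')$,
\[
\|\E\psi_0(z)\|^2\le\E\,|z||z'|q^2e^{|q|}\lesssim h^2\sum a_k^2 .
\]
For $z=x$, the last step uses $|x|\le\sqrt2h$, $|q|\le1/4$ and $\E q^2=\sum a_k^2$. For $z=y$, we have $q=\sum a_kN_kN_k'$ with independent standard normals. The step then follows from H\"older's inequality, since $\E|y|^4\lesssim h^4$, $\E q^8\lesssim(\sum a_k^2)^4$ and $\E e^{2|q|}\le2\prod(1-4a_k^2)^{-1/2}\lesssim1$. This proves the first bound in \eqref{eq:steps}.

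By \eqref{eq:feature}, the difference in the second bound equals
\[
\Big\langle\nabla f,\ \frac1n\sum_j\psi(x_j)-\E\psi(x)\Big\rangle
-\E_*\int_0^1\bar x\cdot[\nabla\bar f(x^*-t\bar x)-\nabla\bar f(0)]\,dt .
\]
We have $\|\psi(x)\|^2\le|x|^2(e^{q(x,x)}-1)\lesssim h^2q(x,x)$ and $\E q(x,x)=\sum a_k$. So the supremum of the first term has mean $O(h^2i^{-1/4})$. Pinsker's inequality gives $|\nabla\bar f(z)-\nabla\bar f(0)|\le\E|\ell_z-1|\le q(z,z)^{1/2}$. The second term is therefore at most $2|\bar x|\,n^{-1}\sum_jq(x_j,x_j)^{1/2}$ in modulus. Since $\E|\bar x|^2\le2h^4$, this also has mean $O(h^2i^{-1/4})$.
\end{proof}

Let $\cB_0$ be a Brownian bridge independent of $(\cB_1,\cB_2)$. It will play the part of the sample: when the first argument of $\dd_*$ is built from the bridges, the conditioning is on $\cB_0$. Define
\[
\cZ(b)=\cB_1\circ R+\Phi(b+\cB_2)-\Phi(b).
\]

\begin{lemma}[Replacement by bridges]\label{lem:model}
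We have $\dd(Z_n,\cZ(0))\lesssim\sqrt h$. For every 1-Lipschitz map $\Lambda$ from $L^1[0,1]$ into a separable Banach space,
\[
\E\,\dd_*(\Lambda Z_n^*,\Lambda Z_n)=\E\,\dd_*(\Lambda\cZ(\cB_0),\Lambda\cZ(0))+O(\sqrt h).
\]
\end{lemma}
\begin{proof}
Since $\|\tilde Q_n-\id\|_\infty\le h\|\beta\|_\infty$ and $\|\tilde Q_n^*-\id\|_\infty\le h\|\beta+\beta^*\|_\infty$, Lemma \ref{lem:shift} and \eqref{eq:rep} give
\[
\E\|Z_n-\alpha\circ R-\Phi(\beta)\|_1+\E\|Z_n^*-\alpha^*\circ R-\Phi(\beta+\beta^*)+\Phi(\beta)\|_1\lesssim\sqrt h .
\]
Lemma \ref{lem:clt} and the Lipschitz property of $\Phi$ now prove the first claim. They also show that the conditional law of $Z_n^*$ is, in mean, within $O(\sqrt h)$ of the law of $\cZ(b)$ evaluated at $b=\beta$. The function $b\mapsto\dd(\Lambda\cZ(b),\Lambda\cZ(0))$ is 2-Lipschitz on $L^2(\mu)$. By Lemma \ref{lem:clt}, its expectations at $\beta$ and at $\cB_0$ differ by $O(\sqrt h)$.
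\end{proof}

We now pass to the arcsine scale. On $[0,\pi]$ put $p(\theta)=\sin^2(\theta/2)$ and $\varphi=p'=\sqrt{p(1-p)}=\frac12\sin\theta$. Extend both continuously by constants, so that $\varphi$ is $\frac12$-Lipschitz and vanishes outside $(0,\pi)$. The map $\cJ z=\varphi\cdot(z\circ p)$ is an isometry from $L^1[0,1]$ into $L^1(\mathbb R)$.

On $(0,\pi)$ put $\eta=(\cB_2\circ p)/\varphi$ and $\zeta=(\cB_0\circ p)/\varphi$. Elsewhere give them their values at $\pi/2$. Then $\eta(\theta)$ and $\zeta(\theta)$ are independent standard normals for every real $\theta$. Put $\cA=\cJ(\cB_1\circ R)$ and
\[
T=\cA+h^{-1}[S(\cdot-h\eta)-S],\qquad
T^*=\cA+h^{-1}[S(\cdot-h\zeta-h\eta)-S(\cdot-h\zeta)],
\]
where $S(\cdot-h\eta)$ means $\theta\mapsto S(\theta-h\eta(\theta))$.

\begin{lemma}[Change of scale]\label{lem:scale}
We have $\dd(\cJ Z_n,T)\lesssim\sqrt h$ and $\E\,\dd_*(Z_n^*,Z_n)=\E\,\dd_*(T^*,T)+O(\sqrt h)$.
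\end{lemma}
\begin{proof}
Let $B$ be $\cB_0$, $\cB_2$ or $\cB_0+\cB_2$, and let $\eta_B$ be $\zeta$, $\eta$ or $\zeta+\eta$ accordingly. By Lemma \ref{lem:model} it suffices to show that
\[
\E\|\cJ\Phi(B)-h^{-1}[S(\cdot-h\eta_B)-S]\|_1\lesssim\sqrt h .
\]
This claim involves $R$ only through $\mu$, so we may take $R$ left-continuous.

If $\one(v+hB(v)<u)\ne\one(v+hB(u)<u)$, then $(u-v)/h$ lies between $B(v)$ and $B(u)$. For fixed $v$, such points $u$ form a set of measure at most $2h\sup_{|t|\le h\|B\|_\infty}|B(v+t)-B(v)|$. Integrating over $v$ and using Lemma \ref{lem:shift}, we get
\[
\E\|\Phi(B)-h^{-1}[R\circ(\id-hB)-R]\|_1\lesssim\sqrt h .
\]
Each $\eta_B(\theta)$ has the same normal law. By Fubini's theorem it is therefore enough to prove, for every real $t$, that
\[
\|\varphi\,[R\circ(p-t\varphi)-R\circ p]-[S(\cdot-t)-S]\|_1\le3t^2 .
\]

By linearity and reflection, assume that $t>0$ and that $\mu$ is a unit mass at $p(\sigma)$, with $0<\sigma<\pi$. The map $u\mapsto u-t\sqrt{u(1-u)}$ is convex. The two functions being compared are thus $-\varphi\one_{(\sigma,\sigma+\tau]}$ and $-\varphi(\sigma)\one_{(\sigma,\sigma+t]}$, where $\tau>0$ solves $\int_\sigma^{\sigma+\tau}\varphi=t\varphi(\sigma+\tau)$. Concavity of $\varphi$ on $[0,\pi]$ gives $\tau\le2t$. Replacing $\varphi$ by $\varphi(\sigma)$ in the first function costs at most $\tau^2/4\le t^2$. The equation for $\tau$ gives $\varphi(\sigma)|\tau-t|\le\tau^2/4+t\tau/2\le2t^2$.
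\end{proof}

For $g\in L^1(\mathbb R)$ write $\Gamma_g=\cA-\eta g$. The absolutely continuous part of $\nu$ has density $s=\varphi^2\cdot(r\circ p)$, so $\cJ\cR=\Gamma_s$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The function $t^{-1}[S-S(\cdot-t)]$ is the density of an average of translates of $\nu$, by amounts at most $|t|$. Hence
\begin{equation}\label{eq:avg}
\|t^{-1}[S-S(\cdot-t)]-s\|_1+\kappa\le\omega(|t|).
\end{equation}
Thus $\kappa\le\omega(h)$. Since $\omega(ah)\le(1+a)\omega(h)$ for $a>0$, we also have $\E\|T-\Gamma_s\|_1\le\E|N|\omega(h|N|)\le2\omega(h)$. Lemma \ref{lem:scale} gives the first assertion.

Let $\bar S$ be the convolution of $S$ with $h^{-2}(h-|\cdot|)_+$. Then $\bar S''=h^{-2}\Delta_h^2S$, and $\bar S-S$ is an average of the functions $\frac12\Delta_t^2S$ with $|t|\le h$. So
\begin{equation}\label{eq:steklov}
\|S-\bar S\|_1\le h\Omega(h)/2,\qquad\|\bar S''\|_1\le\Omega(h)/h .
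\end{equation}
Taylor's formula gives $\|S(\cdot-ht)-S+ht\bar S'\|_1\le h\Omega(h)(1+t^2/2)$ for every $t$. Consequently
\begin{equation}\label{eq:lin}
\E\|T-\Gamma_{\bar S'}\|_1+\E\|T^*-\Gamma_{\bar S'}\|_1\lesssim\Omega(h).
\end{equation}
With Lemma \ref{lem:scale}, this bounds $\E\,\dd_*(Z_n^*,Z_n)$ and $\dd(\cJ Z_n,\Gamma_{\bar S'})$. Restriction to $(0,\pi)$ does not increase the latter distance, so we may define $r_n$ by $r_n\circ p=\bar S'/\varphi^2$.
\end{proof}

\section{Necessity of smoothness}\label{sec:nec}

\begin{theorem}[Lower bounds]\label{thm:lower}
The following inequalities hold.
\begin{enumerate}
\item[(a)] $\Omega(h)\lesssim\|\E Z_n\|_1+\sqrt h$.
\item[(b)] $\omega(h)\lesssim\dd(Z_n,\cR)+\kappa+\sqrt h$.
\item[(c)] $\dd(Z_n,\cR)+\sqrt{2/\pi}\,\kappa\le\liminf_{m\to\infty}\dd(Z_m,Z_n)$.
\item[(d)] $\Omega(h)\lesssim\E\,\dd_*(Z_n^*,Z_n)+\sqrt h$.
\end{enumerate}
\end{theorem}

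Part (d) is the hardest. Comparing the means of $T^*$ and $T$ controls only third differences of $S$. To reach second differences we compare local averages of the two processes, on intervals where the variation of $S'$ dominates the Gaussian noise. Two lemmas are needed. We write $|\cdot|_2$ for the norm of $L^2(\mathbb P)$.

\begin{lemma}\label{lem:incr}
For real $\theta,\theta'$ with $\ell=|\theta-\theta'|$,
\begin{gather*}
|\cA(\theta')-\cA(\theta)|_2\le\ell+|R(p(\theta'))-R(p(\theta))|^{1/2},\qquad
\varphi(\theta)|\eta(\theta')-\eta(\theta)|_2^2\le4\ell,\\
(\varphi(\theta)+h)|\eta(\theta')-\eta(\theta)|_2\le2\sqrt\ell+2h .
\end{gather*}
Also $\int s/(\varphi+h)\le1$. If $g=h^{-1}k(\cdot/h)*\nu$, then $\int|g|/(\varphi+h)\le\int(1+|t|)|k(t)|\,dt$.
\end{lemma}
\begin{proof}
The first bound follows from the covariance of $\cB_1$ and the Lipschitz property of $\varphi$. The second is trivial if $\ell>\varphi(\theta)$. Otherwise $|p(\theta')-p(\theta)|\le\frac32\varphi(\theta)\ell$, and the bound follows from
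\[
\varphi(\theta)[\eta(\theta')-\eta(\theta)]=\cB_2(p(\theta'))-\cB_2(p(\theta))+[\varphi(\theta)-\varphi(\theta')]\eta(\theta').
\]
The third bound follows from the second. For the integrals, use $\int d\nu/\varphi\le1$ and $\varphi(\sigma)\le(1+|t|)(\varphi(\sigma+ht)+h)$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $X_a=aN_1+\tau N_2+cN_1^2/2$, with $N_1,N_2$ independent standard normals. If $0\le\tau\le|a|$, then the average of $\dd(X_{a+ct},X_a)$ over $t\sim N(0,1)$ is at least a universal positive multiple of $|c|$.
\end{lemma}
\begin{proof}
Assume $c\ne0$, and put $\lambda=1/(|a|+|c|)$. For every real $a'$,
\[
|\E e^{i\lambda X_{a'}}|=(1+\lambda^2c^2)^{-1/4}\exp\Big(-\frac{\lambda^2\tau^2}2-\frac{\lambda^2a'^2}{2(1+\lambda^2c^2)}\Big).
\]
With probability exceeding $1/8$ we have $1\le|t|\le2$ and $act\ge0$. In that case $(a+ct)^2-a^2\ge|c|/\lambda$, while $\lambda|c|$, $\lambda\tau$ and $\lambda|a+ct|$ are at most $2$. The displayed quantities at $a'=a$ and $a'=a+ct$ then differ by $\gtrsim\lambda|c|$. They differ by at most $\lambda\,\dd(X_{a+ct},X_a)$, because $x\mapsto e^{i\lambda x}$ is $\lambda$-Lipschitz.
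\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $P$ denote convolution with $N(0,h^2)$, and put $b_h=h^{-1}(PS-S)$. Then $\E T=b_h$ and $\E[T^*\mid\cB_0]=b_h(\cdot-h\zeta)$. Fourier multipliers will be written as functions of $y$, the frequency multiplied by $h$.

\medskip\noindent\emph{Part (a).} For $|t|\le1$, the multiplier of $\Delta_{ht}^2$ divided by that of $P-\mathrm{Id}$ is
\[
(2-2\cos ty)+\frac{2-2\cos ty}{e^{y^2/2}-1}.
\]
The second term stays in a bounded subset of the Schwartz class. The sum is therefore the Fourier transform of a signed measure of total variation $O(1)$. Hence $\Omega(h)\lesssim\|b_h\|_1$. Lemma \ref{lem:scale} gives $\|b_h\|_1\le\|\E Z_n\|_1+O(\sqrt h)$.

\medskip\noindent\emph{Part (b).} Put $\delta=\dd(Z_n,\cR)+\sqrt h$. Since $\cR$ is centered, (a) gives $\Omega(h)\lesssim\delta$. Then \eqref{eq:lin} and Lemma \ref{lem:scale} give $\dd(\Gamma_{\bar S'},\Gamma_s)\lesssim\delta$. For $g=s$ or $\bar S'$ and $|t|\le h$,
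\[
\Gamma_g(\cdot+t)-\Gamma_g=-\eta(\cdot+t)[g(\cdot+t)-g]+[\cA(\cdot+t)-\cA]-g[\eta(\cdot+t)-\eta].
\]
The last two terms have expected norm $O(\sqrt h)$, by Lemma \ref{lem:incr} and the Cauchy--Schwarz inequality. Thus
\[
\E\|\Gamma_g(\cdot+t)-\Gamma_g\|_1=\sqrt{2/\pi}\,\|g(\cdot+t)-g\|_1+O(\sqrt h).
\]
The functional $z\mapsto\|z(\cdot+t)-z\|_1$ is 2-Lipschitz. Using \eqref{eq:steklov}, we obtain $\|s(\cdot+t)-s\|_1\lesssim h\|\bar S''\|_1+\delta\lesssim\delta$. The singular part of $\nu$ contributes at most $2\kappa$ to $\omega(h)$.

\medskip\noindent\emph{Part (c).} Let $T_m$ be $T$ at sample size $m$. Let $K_m$ be the contribution of the singular part of $\nu$ to $T_m-\cA$. Then $\E\|K_m\|_1=\sqrt{2/\pi}\,\kappa$. Applying \eqref{eq:avg} to the absolutely continuous part shows that $\E\|T_m-K_m-\Gamma_s\|_1\to0$.

Given $\epsilon>0$, choose a compact null set carrying all but $\epsilon$ of the singular part. Choose an open neighborhood $O$ of it with $\E\int_O(|\Gamma_s|+|\cJ Z_n|)\le\epsilon$. By dominated convergence, $\limsup_m\E\int_{O^c}|K_m|\le\epsilon$. If $f$ is 1-Lipschitz on $L^1(\mathbb R)$, so is $\tilde f(z)=f(z\one_{O^c})+\|z\one_O\|_1$. The triangle inequality gives
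\[
\liminf_m\E\tilde f(T_m)-\E\tilde f(\cJ Z_n)\ge\E f(\Gamma_s)-\E f(\cJ Z_n)+\sqrt{2/\pi}\,\kappa-4\epsilon .
\]
Apply Lemma \ref{lem:scale} at sample size $m$, take the supremum over $f$, and let $\epsilon\downarrow0$.

\medskip\noindent\emph{Part (d).} Now put $\delta=\E\,\dd_*(T^*,T)+\sqrt h$. By Lemma \ref{lem:scale} it suffices to show that $\Omega(h)\lesssim\delta$.

\smallskip\noindent\emph{Step 1: smoothing.} Put $D(t)=\|b_h(\cdot-ht)-b_h\|_1$. Comparing the means of $T^*$ and $T$ gives $\E D(N)\le\delta$. The function $D$ is subadditive, so for $|t|\le1$ we have $D(t)\le\int_0^1[D(x)+D(t-x)]\,dx\lesssim\delta$. Hence $D(t)\lesssim(1+|t|)\delta$ for all $t$.

Let $\tilde S=2PS-P^2S$ and $g=\tilde S'$. Since $S-\tilde S=h(Pb_h-b_h)$, we have $\|S-\tilde S\|_1\le h\delta$. The function $h^2g''$ is obtained from $b_h$ by the multiplier
\[
(iy)^3\,\frac{2e^{-y^2/2}-e^{-y^2}}{e^{-y^2/2}-1},
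\]
a Schwartz function that vanishes at zero. So $h^2g''=\int k(t)[b_h(\cdot-ht)-b_h]\,dt$ for a fixed Schwartz function $k$. We conclude that
\begin{equation}\label{eq:third}
h^2\|g''\|_1\lesssim\delta,\qquad\Omega(h)\le4\delta+h\|g'\|_1 .
\end{equation}
It remains to bound $h\|g'\|_1$, which is finite. Define
\[
T_0=\Gamma_g+\tfrac12h\eta^2g',\qquad T_0^*=T_0+h\zeta\eta g'.
\]
Taylor's formula for $\tilde S$ gives $\E\|T-T_0\|_1+\E\|T^*-T_0^*\|_1\lesssim\delta$. The last assertion of Lemma \ref{lem:incr} applies to $g$ and to $hg'$. Therefore
\begin{equation}\label{eq:T0}
\E\,\dd_*(T_0^*,T_0)\lesssim\delta,\qquad\int\frac{|g|+h|g'|}{\varphi+h}\lesssim1 .
\end{equation}

\smallskip\noindent\emph{Step 2: choice of intervals.} Let $L\ge1$ be a universal constant, to be fixed at the end. Until then, implied constants do not depend on $L$. If $L\sqrt h>1$, then $\Omega(h)\le1\le L\delta$, so assume $L\sqrt h\le1$. Put $I_0=[L\sqrt h,\pi-L\sqrt h]$. By \eqref{eq:T0}, $h\int_{I_0^c}|g'|\lesssim L\sqrt h$. For an interval $I\subset I_0$ with midpoint $\theta_I$, define
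\begin{gather*}
o(I)=\frac1{|I|}\min_c\int_I|g-c|,\qquad v(I)=\min_c\int_I|g'-c|,\\
e(I)=\frac1{|I|}\int_I\big(|\cA(\theta)-\cA(\theta_I)|_2+|g(\theta)|\,|\eta(\theta)-\eta(\theta_I)|_2\big)\,d\theta .
\end{gather*}
Divide $I_0$ into equal intervals of length $\ell_0\in[\sqrt h/2,\sqrt h]$. Repeatedly bisect every interval $I$ for which $|I|>h$ and $o(I)<10e(I)$. This ends with a finite partition $\mathcal P$ of $I_0$.

Consider nonoverlapping intervals of a common length $\ell\in[h,1]$. By Lemma \ref{lem:incr}, \eqref{eq:T0} and the Cauchy--Schwarz inequality, they satisfy $\sum e(I)\lesssim\ell^{-1/2}$. Summing a geometric series, we find that $\sum e(I)\lesssim h^{-1/2}$ over all intervals that were bisected. Each $I\in\mathcal P$ is of one of two kinds. If it is an initial interval, then $o(I)\le\ell_0^{-1}\int_I|g|$. If it is half of a bisected interval $\hat I$, then $o(I)\le2o(\hat I)<20e(\hat I)$. Hence $\sum_{\mathcal P}o(I)\lesssim h^{-1/2}$.

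Let $c$ attain the minimum in $v(I)$. On $I$, the function $g$ is uniformly within $v(I)$ of an affine function of slope $c$. So $|c||I|/4\le o(I)+v(I)$, and $\int_I|g'|\le5v(I)+4o(I)$. If $|I|\le h$, then $v(I)\le h\int_I|g''|$. Let $\mathcal P'$ consist of the $I\in\mathcal P$ with $|I|>h$. The preceding bounds and \eqref{eq:third} give
\begin{equation}\label{eq:reduce}
h\|g'\|_1\lesssim L\delta+h\sum_{I\in\mathcal P'}v(I).
\end{equation}

\smallskip\noindent\emph{Step 3: local averages.} Fix $I\in\mathcal P'$, so that $o(I)\ge10e(I)$. Consider functions $w$ supported on $I$ with $|w|\le1$ and $\int w=0$. By duality there are two such functions with $\int w_0g=|I|o(I)$ and $\int w_1g'=v(I)$. An affine function on $[0,1]$ that equals $M\ge0$ at an endpoint has modulus below $M/5$ on a set of length less than $1/2$. Hence some convex combination $w$ of $w_0$ and $w_1$ satisfies both
\[
\Big|\int wg\Big|\ge2|I|e(I)\qquad\text{and}\qquad\Big|\int wg'\Big|\ge v(I)/5 .
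\]
Write $\eta_I=\eta(\theta_I)$ and $\zeta_I=\zeta(\theta_I)$. Since $\int w=0$, we have $\int w\Gamma_g=-\eta_I\int wg+\varepsilon$, where $\varepsilon$ is centered, jointly Gaussian with $\eta_I$, and $|\varepsilon|_2\le|I|e(I)$. Regressing $\varepsilon$ on $\eta_I$ gives
\[
\int w\Gamma_g=a\eta_I+\tau N_2,\qquad0\le\tau\le|a|,
\]
with $N_2$ a standard normal independent of $(\eta_I,\cB_0)$.

On $I_0$ we have $\varphi\ge L\sqrt h/\pi$, and $|I|\le\sqrt h$. Lemma \ref{lem:incr} thus gives $|\eta(\theta)-\eta_I|_2\lesssim L^{-1/2}$ on $I$, and likewise for $\zeta$. Put $c=h\int wg'$, and take $N_1=\eta_I$ in Lemma \ref{lem:quad}. Then $\int wT_0$ and $\int wT_0^*$ differ from $X_a$ and $X_{a+c\zeta_I}$, respectively, by $O(L^{-1/2}h\int_I|g'|)$ in mean. That lemma yields
\[
hv(I)\lesssim\E\,\dd_*\Big(\int wT_0^*,\int wT_0\Big)+L^{-1/2}h\int_I|g'| .
\]
The functions $w$ belonging to different intervals do not overlap. So $z\mapsto\sum_If_I(\int wz)$ is 1-Lipschitz whenever every $f_I$ is. It follows that the distances in the last display sum to at most $\dd_*(T_0^*,T_0)$. Now \eqref{eq:T0} and \eqref{eq:reduce} give
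\[
h\|g'\|_1\lesssim L\delta+L^{-1/2}h\|g'\|_1 .
\]
Choose $L$ large enough to absorb the last term. Then \eqref{eq:third} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\omega$ is nondecreasing, Theorem \ref{thm:upper} and the triangle inequality give $\sup_{m\ge n}\dd(Z_m,Z_n)\lesssim\omega(h)+\sqrt h$. Together with parts (b) and (c) of Theorem \ref{thm:lower}, this proves \eqref{eq:mainA}. Every centered $\mathcal G$ satisfies $\|\E Z_n\|_1\le\dd(Z_n,\mathcal G)$. So \eqref{eq:mainB} follows from Theorem \ref{thm:upper} and parts (a) and (d).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:boot}]
Truncating test functions shows that, for $M\ge1$,
\[
\dd_{\mathrm{BL}}(\mathcal X,\mathcal Y)\le\dd(\mathcal X,\mathcal Y)\le M\dd_{\mathrm{BL}}(\mathcal X,\mathcal Y)+M^{-1}(\E\|\mathcal X\|^2+\E\|\mathcal Y\|^2).
\]
The second moments of $\|Z_n\|_1$ and $\|Z_n^*\|_1$ are bounded. Under (ii) the norms $\|\mathcal G_n\|_1$ are bounded in probability, so their second moments are bounded by Fernique's theorem. By \eqref{eq:mainB} and the monotonicity of $h\Omega(h)$, each of (i)--(iii) is therefore equivalent to $\Omega(h)\to0$.

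It remains to remove the arcsine scale. Define $\Omega_\rho$ like $\Omega$, from the distribution function $H$ of a compactly supported finite measure $\rho$. Since $R$ is continuous at $0$ and $1$, condition (iv) says that $\Omega_\mu(h)\to0$. Let $\Psi_h$ consist of the functions $\psi$ with Lipschitz derivative such that $|\psi|\le h$, $|\psi'|\le1$ and $|\psi''|\le1/h$ a.e. We claim that
\begin{equation}\label{eq:dual}
\tfrac14\Omega_\rho(h)\le\sup_{\psi\in\Psi_h}\int\psi'\,d\rho\le2\Omega_\rho(h).
\end{equation}
For the upper bound, use $\int\psi'\,d\rho=-\int\psi''(H-\bar H)-\int\psi\bar H''$, with $\bar H$ smoothed as in \eqref{eq:steklov}. For the lower bound, take $\psi=-(4h)^{-1}(t-|\cdot|)_+*\operatorname{sgn}\Delta_t^2H$ with $0<t\le h$. This belongs to $\Psi_h$ and gives $\int\psi'\,d\rho=(4h)^{-1}\|\Delta_t^2H\|_1$.

Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $(0,1)$. Given $\psi\in\Psi_h$, with $h\le1$, put
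\[
\psi_1=\varphi^{-2}\cdot(\chi\psi)\circ p,\qquad\psi_2(u)=\chi(u)u(1-u)\psi(p^{-1}(u)),
\]
extended by zero. Both lie in $K_\chi\Psi_h$ for a constant $K_\chi$ depending only on $\chi$. With constants again depending on $\chi$,
\[
\int\psi_1'\,d\nu=\int\chi\psi'\,d\mu+O(h),\qquad\int\psi_2'\,d\mu=\int(\chi\circ p)\psi'\,d\nu+O(h).
\]
By \eqref{eq:dual}, if either of $\Omega_\mu(h)$ and $\Omega_\nu(h)$ tends to zero, the upper limit of the other is at most $4\int(1-\chi)\,d\mu$. This can be made arbitrarily small.
\end{proof}

\section{Integral functionals and sharpness of the remainder}\label{sec:extra}

When the bootstrap fails in $L^1[0,1]$, it does so because it reproduces the fluctuations of $Z_n$ at slightly displaced locations. Integrals do not detect the displacement. The next result covers, for example, $\|Z_n\|_1$ and $\int\max(Z_n,0)$.

\begin{proposition}\label{prop:int}
Let $f:\mathbb R\to\mathbb R$ be 1-Lipschitz, and put $\Lambda z=\int_0^1f(z(u))\,du$. For every bivariate distribution and every $n$, we have $\E\,\dd_*(\Lambda Z_n^*,\Lambda Z_n)\lesssim n^{-1/4}$.
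\end{proposition}
\begin{proof}
Assume $f(0)=0$. Let $b$ be the linear interpolant of $\cB_0$ on $\lceil1/h\rceil$ equal subintervals of $[0,1]$, extended by zero. Then $\E|b(v)-\cB_0(v)|\lesssim\sqrt h$, and $b'(v)$ is centered normal with variance at most $2/h$. By Lemma \ref{lem:model} and the Lipschitz property of $\Phi$, it suffices to show that $\E|\Lambda\cZ(b)-\Lambda\cZ(0)|\lesssim\sqrt h$.

Let $E$ be the event $h\|b'\|_\infty\le1/2$. Markov's inequality for fourth moments gives $\mathbb P(E^c)\lesssim h$. Also $\|\cZ(b)-\cZ(0)\|_1\le2\|\cB_2\|_\infty$, and this bound is independent of $E$. We may therefore restrict attention to $E$.

On $E$, the map $\tau=\id+hb$ is an increasing bijection of both $\mathbb R$ and $[0,1]$. Define $\hat B$ by $\tau(v+h\hat B(v))=\tau(v)+h\cB_2(v)$. Then
\[
\cZ(b)\circ\tau=\cB_1\circ R\circ\tau+\Phi(\hat B),\qquad
|\hat B(v)-\cB_2(v)|\le\int_{|t|\le2h|\cB_2(v)|}|b'(v+t)|\,dt .
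\]
By independence, the last integral has mean $O(\sqrt h)$. With Lemma \ref{lem:shift}, this gives $\E\,\one_E\|\cZ(b)\circ\tau-\cZ(0)\|_1\lesssim\sqrt h$. A change of variables shows that, on $E$,
\[
|\Lambda\cZ(b)-\Lambda\cZ(0)|\le\tfrac32\|\cZ(b)\circ\tau-\cZ(0)\|_1+h\int_0^1|\cZ(0)||b'| .
\]
The final term has mean $O(\sqrt h)$, again by independence.
\end{proof}

The remainder in Theorem \ref{thm:main} cannot be replaced by $o(n^{-1/4})$ in the bounds on the Gaussian and bootstrap errors. This is so even when $R=\id$, in which case $\Omega(h)\le\omega(h)\le2h$. We make no such claim for the bias.

\begin{proposition}
There is $c>0$ such that, for every sufficiently large $n$, some distribution with uniform margins satisfies
\[
\inf_{\mathcal G}\dd(Z_n,\mathcal G)\ge cn^{-1/4}\qquad\text{and}\qquad\E\,\dd_*(Z_n^*,Z_n)\ge cn^{-1/4}.
\]
\end{proposition}
\begin{proof}
Call the intervals $[jh,(j+1/5)h]$ contained in $[0,1]$, for integer $j$, cells. Let $Y_i$ be uniform. If $Y_i$ lies in a cell, draw $X_i$ uniformly and independently from that cell. Otherwise put $X_i=Y_i$. Outside the cells we then have $F_n=\tilde G_n$ and $F_n^*=\tilde G_n^*$.

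Fix $u\in[1/4,3/4]$. The law of $\sqrt n(Q_n(u)-u)$ tends to $N(0,u(1-u))$. So does the conditional law of $\sqrt n(Q_n^*(u)-Q_n(u))$, in probability (Bickel and Freedman, 1981). Reduced modulo one, this normal law has density between $0.9$ and $1.1$, as its Fourier series shows. By tightness and uniform convergence of distribution functions, we obtain three facts for large $n$.
\begin{enumerate}
\item[(i)] With probability at least $3/4$, $Q_n(u)$ lies outside the cells, and then $|Z_n(u)|\le h$.
\item[(ii)] On an event of probability tending to one, $|Z_n^*(u)+Z_n(u)|\le h\log n$ with conditional probability at least $3/4$. Indeed, this inequality holds if $Q_n^*(u)$ lies outside the cells and no pair is resampled more than $\log n$ times.
\item[(iii)] With probability at least $1/20$, $Q_n(u)$ lies in the middle third of a cell and every cell contains at least $\sqrt n/10$ observations.
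\end{enumerate}

On the event in (iii), and given the $Y_i$, the variable $nR_n(u)$ is a shifted binomial with variance $\gtrsim\sqrt n$. Its atoms are $O(n^{-1/4})$. Hence $\mathbb P(|Z_n(u)|\ge c_1\sqrt h)\ge1/50$ for some universal $c_1>0$ and all large $n$.

Together with (i), this keeps $Z_n(u)/\sqrt h$ at a distance at least $c_2>0$ from all centered normal laws, for large $n$. Indeed, (i) would force the variances of approximating normal laws to vanish, which the last inequality forbids.

On the event in (ii), every coupling of the conditional law of $Z_n^*(u)$ with the law of $Z_n(u)$ has a difference of modulus at least $|Z_n(u)|-h(1+\log n)$ with probability at least $1/2$. So $\E\,\dd_*(Z_n^*(u),Z_n(u))\ge c_3\sqrt h$ for large $n$, with $c_3>0$ universal.

Finally, the coupling description of $\dd$ shows that the distance between two processes in $L^1[0,1]$ is at least the integral of the distances between their values. Fatou's lemma on $[1/4,3/4]$ completes the proof.
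\end{proof}

\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Aly, E.-E., Cs\"org\H o, M. and Horv\'ath, L. (1987). P--P plots, rank processes and Chernoff--Savage theorems. In \emph{New Perspectives in Theoretical and Applied Statistics}, 135--156. Wiley.
\item Beare, B. K. and Kaji, T. (2026a). Convergence in distribution of the P--P process in $L^1[0,1]$. \emph{Stat}, accepted. arXiv:2601.18390.
\item Beare, B. K. and Kaji, T. (2026b). A necessary and sufficient condition for convergence in distribution of the quantile process in $L^1(0,1)$. \emph{Bernoulli}, accepted. arXiv:2502.01254.
\item Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1196--1217.
\item Ditzian, Z. and Ivanov, K. G. (1993). Strong converse inequalities. \emph{J. Anal. Math.} 61, 61--111.
\item Ditzian, Z. and Totik, V. (1987). \emph{Moduli of Smoothness}. Springer.
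\item Gin\'e, E. and Zinn, J. (1990). Bootstrapping general empirical measures. \emph{Ann. Probab.} 18, 851--869.
\item Hsieh, F. and Turnbull, B. W. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. \emph{Ann. Statist.} 24, 25--40.
\item Kahane, J.-P. (1969). Trois notes sur les ensembles parfaits lin\'eaires. \emph{Enseign. Math.} 15, 185--192.
\item Mammen, E. (1992). Bootstrap, wild bootstrap, and asymptotic normality. \emph{Probab. Theory Related Fields} 93, 439--455.
\item Piranian, G. (1966). Two monotonic, singular, uniformly almost smooth functions. \emph{Duke Math. J.} 33, 255--262.
\item Shapiro, H. S. (1968). Monotonic singular functions of high smoothness. \emph{Michigan Math. J.} 15, 265--275.
\item Wang, D. and Tang, C.-F. (2021). Testing against uniform stochastic ordering with paired observations. \emph{Bernoulli} 27.
\item Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 821--845.
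\item Zygmund, A. (1945). Smooth functions. \emph{Duke Math. J.} 12, 47--76.
\end{description}
\end{document}
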